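\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathbin{\mathcal{U}}}
\newcommand{\ev}{\Diamond}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W}[1]}
\newcommand{\WP}{\mathsf{W}[\mathsf{P}]}
\newcommand{\QP}{\mathsf{DTIME}(n^{\mathrm{polylog}\,n})}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
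\newtheorem*{definition}{Definition}
\newtheorem*{notation}{Notation}
\newtheorem*{remark}{Remark}
\newtheorem*{claim}{Claim}

\title{The Approximability of Smallest Counterexamples\\
for Markov Decision Processes and Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counterexample to a safety property is most useful when it is small. For
Markov decision processes (MDPs), Chadha and Viswanathan defined a
counterexample as a violating MDP together with a simulation into the system.
They proved that on inputs of size $N$ the smallest one cannot be approximated
within $2^{\log^{1-\epsilon}N}$ unless $\NP$ has quasi-polynomial algorithms.
We show that the best polynomial-time ratio is linear in $N$, unless
$\FPT=\Wone$. Ratio $N/c$ is attainable on large inputs for every constant $c$.
Under the assumption, ratio $N/f(N)$ is not attainable for any computable,
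nondecreasing, unbounded $f$, even for acyclic MDPs and one fixed reachability
formula. For acyclic Markov chains and one fixed nested formula, the lower bound
holds up to a factor $\log N$. These bounds use the fact that size includes the
bit length of probabilities.

Markov chains with an unnested until formula behave differently. If a subsystem
with $k$ states violates the formula, we find a violating subsystem with
$O(k^9)$ states in polynomial time. This approximates state-minimal witnesses
within $O(n^{8/9})$ on $n$-state chains. For a fixed such formula with a
non-strict probability bound, it also approximates the smallest counterexample
within $O(N^{18/19})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a model checker rejects a system, it is expected to say why. The
counterexample it returns is either read by a designer or passed to a procedure
that refines an abstraction, and both uses favor small counterexamples. For
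probabilistic systems a single execution is usually not enough, since a violation
may depend on the combined probability of many executions.

Chadha and Viswanathan~\cite{CV} proposed a notion of counterexample that
suffices for the whole safety fragment of PCTL. A counterexample for an MDP
$\cM$ and a formula $\psi$ is a pair $(\cE,\cR)$, where the MDP $\cE$ violates
$\psi$ and $\cR$ is a simulation of $\cE$ by $\cM$. Its size counts the states
and edges of $\cE$, the bits of its probabilities, and the pairs in $\cR$. They
proved that finding the smallest counterexample is $\NP$-hard. They also proved
that, for $N=|\cM|+|\psi|$, it cannot be approximated within
$O(2^{\log^{1-\epsilon}N})$ unless $\NP\subseteq\QP$~\cite[Theorem~3.7]{CV}.
That reduction produces Markov chains and a formula that grows with the input.
Returning a copy of $\cM$ achieves ratio $2N$, so a wide gap remains.

We close this gap for MDPs, assuming $\FPT\ne\Wone$. The trivial ratio can be
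improved by any constant factor, but by no computable factor that grows to
infinity. The proof uses no probabilistically checkable proofs. It rests on the
observation that a small counterexample has no room to write down a very small
probability. To account for a rare branch of the system, it must use a state
that is simulated both by the rare branch and by a common one. By repeating this
we force one state to be simulated by many automata at once, and a behavior
common to many automata is hard to find.

We then turn to an important special case, that of a Markov chain and a single
until formula. Here one usually looks for a violating \emph{subsystem} with few
states~\cite{Wimmer,FJB}. This problem is $\NP$-complete even for acyclic
chains~\cite{FJB}. The earlier methods we know of are either exact and
exponential in the worst case, or heuristic, or restricted to special graphs. We
give a polynomial-time algorithm for all chains whose output has size polynomial
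in the optimum, whatever the size of the chain. It does not relax the probability
threshold.

\subsection{Our Contributions}

Below, $f$ is any computable, nondecreasing, unbounded, positive function, and
$0<\epsilon<1$.
\begin{enumerate}
\item Unless $\FPT=\Wone$, the smallest counterexample cannot be approximated
  within $N/f(N)$, even for acyclic MDPs and the formula $\cP_{<1}(\ev\,\goal)$
  (Theorem~\ref{thm:hard}). This is tight: ratio $\max\{1,N/c\}$ is attainable
  for every constant $c$, for all MDPs and safety formulas
  (Proposition~\ref{prop:upper}).
\item Under the same assumption, ratio $N/(f(N)\log N)$ is not attainable for
  acyclic Markov chains over four propositions and one fixed formula with two
  nested probability operators.
\item For both classes, the assumption used in~\cite{CV} already excludes ratio
  $N/2^{\log^\epsilon N}$, and $\mathsf{P}\ne\NP$ excludes $N^{1-\epsilon}$.
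\item For Markov chains and unnested until formulas, we compute in polynomial
  time a subsystem with $O(k^9)$ states whose probability is at least that of
  every subsystem with $k$ states (Theorem~\ref{thm:alg}). This gives ratio
  $O(n^{8/9})$ for state-minimal witnesses in $n$-state chains. For a fixed such
  formula with bound $\le p$, it gives ratio $O(N^{18/19})$ for the smallest
  counterexample (Theorem~\ref{thm:cex}).
\end{enumerate}
The lower bounds concern the size measure of~\cite{CV} and use probabilities
with long binary expansions. They make no claim about the number of states alone.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:hard} proves the
lower bounds and the matching upper bound. Section~\ref{sec:alg} gives the
algorithm for Markov chains. Section~\ref{sec:related} discusses earlier work
and the origins of our techniques, and Section~\ref{sec:concl} lists what remains
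open.

\section{Preliminaries}
\label{sec:prelim}

We follow the definitions of~\cite{CV}. Logarithms are to base $2$.

\subsection{Models and Formulas}

\noindent{\bf MDPs and Markov chains.}
An MDP is a tuple $\cM=(Q,q_I,\delta,\mathsf{L})$. Here $Q$ is a finite set of
states, $q_I$ is the initial state, $\mathsf{L}$ labels each state with a set of
propositions, and $\delta(q)$ is a finite nonempty set of rational
sub-probability measures on $Q$. Missing mass is the probability that the run
stops. A state whose only measure is zero is \emph{terminal}. A discrete time
Markov chain (DTMC) is an MDP with one measure per state. An \emph{edge} is a
triple $(q,\mu,q')$ with $\mu\in\delta(q)$ and $\mu(q')>0$, and $\cM$ is
\emph{acyclic} if its edges form no cycle. For $S\subseteq Q$ containing $q_I$,
the \emph{subsystem} $\cM|_S$ has state set $S$ and all measures restricted to
$S$.

\medskip\noindent{\bf Safety formulas.}
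For $\triangleleft\in\{<,\le\}$ and rational $p\in[0,1]$, a state satisfies
$\cP_{\triangleleft p}(\varphi)$ if, under every scheduler, the probability of
the path formula $\varphi$ is $\triangleleft\,p$. Safety formulas are built with
$\wedge$ and $\vee$ from constants, literals and formulas
$\cP_{\triangleleft p}(\varphi)$. Liveness formulas are built in the same way
from constants, literals and formulas $\neg\cP_{\triangleleft p}(\varphi)$. In
both cases $\varphi$ is $\mathsf{X}\varphi_1$ or $\varphi_1\cU\varphi_2$, with
$\varphi_1,\varphi_2$ liveness formulas. We write $\ev\varphi_1$ for
$\mathsf{tt}\cU\varphi_1$. We call
$\cP_{\triangleleft p}(\varphi_1\cU\varphi_2)$ \emph{unnested} if $\varphi_1$
and $\varphi_2$ are Boolean combinations of propositions. An MDP satisfies a
formula if its initial state does.

These formulas can be model checked in polynomial time. Maximal until
probabilities satisfy the Bellman equations and are attained by deterministic
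memoryless schedulers~\cite{BdA}.

\subsection{Simulations and Counterexamples}

\begin{definition}
Let $\cE$ and $\cM$ be MDPs with disjoint state sets $Q_\cE$ and $Q$. A relation
$\cR\subseteq Q_\cE\times Q$ is a \emph{simulation} of $\cE$ by $\cM$ if it
relates the initial states and, for every $(e,q)\in\cR$, the states $e$ and $q$
have the same label and each $\mu\in\delta_\cE(e)$ has a $\nu\in\delta(q)$ with
\begin{equation}
\label{eq:sim}
\mu(A)\le\nu(\cR(A))\qquad\text{for all }A\subseteq Q_\cE .
\end{equation}
If $\cE$ violates the safety formula $\psi$, then $(\cE,\cR)$ is a
\emph{counterexample} for $\cM$ and $\psi$.
\end{definition}

These are the canonical simulations of~\cite{CV}, with the condition on
$\cR$-closed sets written out. Applying~\eqref{eq:sim} to singletons shows that
\emph{paths lift}: if $(e,q)\in\cR$, then every path from $e$ is related, state
by state, to a path from $q$. We shall also use the following result.

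\begin{lemma}[{\cite[Lemma~2.4]{CV}}]
\label{lem:reflect}
If $\cM$ simulates $\cE$ and $\cE$ violates a safety formula $\psi$, then $\cM$
violates $\psi$.
\end{lemma}

\begin{definition}
The size $|p|$ of a rational $p$ is the total binary length of its numerator and
denominator in lowest terms. The size $|\cM|$ is the number of states, plus the
number of edges, plus the sum over all edges of the size of the edge's
probability. The size of $(\cE,\cR)$ is $|\cE|+|\cR|$.
\end{definition}

\begin{notation}
An \emph{instance} is a pair $(\cM,\psi)$ in which $\cM$ violates the safety
formula $\psi$. We write $N=|\cM|+|\psi|$, and $\opt(\cM,\psi)$ for the least
size of a counterexample. An algorithm has \emph{ratio} $r(N)$ if it always
returns a counterexample of size at most $r(N)\cdot\opt(\cM,\psi)$.
\end{notation}

A copy of $\cM$, with each state related to its original, is a counterexample of
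size at most $2|\cM|$. We call it the \emph{trivial} counterexample.

\section{Hardness of Approximating Counterexamples}
\label{sec:hard}

We reduce from \textsc{Clique}, which asks whether a graph on $n$ vertices has
$k$ pairwise adjacent vertices. This problem is $\NP$-complete~\cite{Karp}. It
is also $\Wone$-complete~\cite{DF}, so an algorithm with running time
$F(k)\,n^{O(1)}$ for a computable $F$ would imply $\FPT=\Wone$. We use two fixed
safety formulas,
\[
\psi_1=\cP_{<1}(\ev\,\goal),\qquad
\psi_2=\cP_{<1}\bigl(\ev\,(\start\wedge\neg\cP_{\le0}(\ev\,\goal))\bigr).
\]
The following example shows the idea of the reduction.

\begin{example}
Suppose $q$ moves to $q'$ with probability $1-2^{-B}$ and to $q''$ with
probability $2^{-B}$. Let $e$ be simulated by $q$ and have a measure $\mu$ of
total mass $1$. Some successor $e'$ of $e$ must be related to $q''$, since $q'$
alone cannot match all the mass. If $\mu(e')\le2^{-B}$, this one number takes
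more than $B$ bits. Otherwise $q''$ alone cannot match $\mu(e')$, and $e'$ is
related to $q'$ as well.
\end{example}

\subsection{The Construction}

Let $G$ be a simple graph with $n$ vertices and at least one edge. Let
$3\le k\le n$, let $m=\binom k2$, and let $B\ge n^5$ be an integer. The
construction has two variants. In the \emph{MDP variant}, $\Sigma$ is the vertex
set of $G$, $\lambda=1$ and $\psi=\psi_1$. In the \emph{DTMC variant},
$\Sigma=\{0,1\}$, $\lambda=\lceil\log n\rceil$ and $\psi=\psi_2$. In both, give
the vertices of $G$ distinct codes in $\Sigma^\lambda$. Put $d=k\lambda$, and
view a word in $\Sigma^d$ as $k$ blocks of length $\lambda$.

\medskip\noindent{\bf The automata.}
Number the pairs $a<b$ in $\{1,\dots,k\}$ from $1$ to $m$. For the $i$th pair we
build an acyclic graph $A_i$. It has a source labeled $\{\start\}$, a sink
labeled $\{\goal\}$, and inner vertices $(h,\sigma,x,y)$ labeled
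$\{P_\sigma\}$. Here $1\le h\le d$, $\sigma\in\Sigma$, and $(x,y)$ is an ordered
pair of adjacent vertices of $G$. If position $h$ lies in block $a$, we require
$\sigma$ to be the corresponding letter of the code of $x$. If it lies in block
$b$, we require the same for $y$.

The source has an edge to every inner vertex with $h=1$, and every inner vertex
with $h=d$ has an edge to the sink. There is an edge from $(h,\sigma,x,y)$ to
$(h+1,\sigma',x,y)$ whenever both vertices exist.

A path from source to sink \emph{spells} the word formed by its letters
$\sigma$. Thus $A_i$ spells exactly the words whose blocks $a$ and $b$ are codes
of adjacent vertices. It follows that $A_1,\dots,A_m$ spell a common word if and
only if $G$ has a $k$-clique.

The sinks are terminal. In the MDP variant, every other vertex of $A_i$ has one
measure for each outgoing edge, which follows that edge with probability $1$. In
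the DTMC variant, it has the uniform distribution on its successors.

\medskip\noindent{\bf The prefix.}
The system $\cM$ consists of disjoint copies of $A_1,\dots,A_m$ and states
$[j,i]$ for $1\le i\le j\le m$, where $[m,i]$ is identified with the source of
$A_i$. The initial state is $[1,1]$. For $j<m$, the state $[j,i]$ has the empty
label and a single measure:
\begin{itemize}
\item if $i<j$, it moves to $[j+1,i]$ with probability $1$;
\item if $i=j$, it moves to $[j+1,j]$ with probability $1-2^{-B}$ and to
  $[j+1,j+1]$ with probability $2^{-B}$.
\end{itemize}
The system is acyclic and can be built in time polynomial in $B$. It reaches a
source with probability $1$, and every source has a path to a sink. Hence it
violates $\psi$ in both variants.

\begin{lemma}
\label{lem:gap}
There is an absolute constant $c_0$ such that, in both variants,
\begin{enumerate}
\item $B\le N\le c_0k^2B$;
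\item if $G$ has a $k$-clique, then $\opt(\cM,\psi)\le c_0k^4\lambda$;
\item if $G$ has no $k$-clique, then $\opt(\cM,\psi)>B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each $A_i$ has $O(n^4)$ vertices and, with its probabilities, size $O(n^5)$.
The prefix has $O(m^2)$ states and edges. Its probabilities equal $1$, except
for $2(m-1)$ numbers of size $O(B)$, each of size more than $B$. The bounds
follow from $m\le k^2\le n^5\le B$.

(2) Choose a common word, and in each $A_i$ a path that spells it. Let $\cE$ be
a single path $e_1,\dots,e_{m+d+1}$ whose last state is terminal. For $j\le m$,
relate $e_j$ to $[j,1],\dots,[j,j]$. For $1\le h\le d+1$, relate $e_{m+h}$ to
the vertex $h$ steps after the source on each chosen path. The states related to
a given $e_j$ share a label, and we give $e_j$ that label.

In the MDP variant every edge of $\cE$ has probability $1$. In the DTMC variant
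the edges before $e_m$ have probability $1$, the edge out of $e_m$ has
probability $1/(2n^2)$, and the later edges have probability $1/2$.

Condition~\eqref{eq:sim} holds for $j<m$, because all successors of $[j,i]$ are
related to $e_{j+1}$. It holds inside the automata in the MDP variant, by
choosing the measure that follows the chosen path. It holds there in the DTMC
variant because sources have at most $2n^2$ successors and inner vertices have at
most two. In both variants $\cE$ violates $\psi$. Finally, $|\cE|=O(m+d)$ and
$|\cR|\le m^2+m(d+1)$, so the total size is $O(k^4\lambda)$.

(3) Let $(\cE,\cR)$ be a counterexample of size at most $B$. We show that $G$
has a $k$-clique. Every denominator in $\cE$ is less than $2^B$, so every edge
of $\cE$ has probability greater than $2^{-B}$. Call a state of $\cE$ a
\emph{target} if it satisfies the argument of the outermost $\ev$ in $\psi$. Call
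it \emph{sure} if its maximal probability of reaching a target is $1$.

\begin{claim}
For each $j\le m$, some sure state is related to all of $[j,1],\dots,[j,j]$.
\end{claim}

\noindent{\bf Proof of the claim:}
For $j=1$ take the initial state, which is sure because $\cE$ violates $\psi$.
Suppose $e$ has the property for some $j<m$. Its label is empty, so it is not a
target. By the Bellman equation, some $\mu\in\delta_\cE(e)$ has total mass $1$
and is supported on sure states.

Apply~\eqref{eq:sim} to $\mu$ and the unique measure of $[j,j]$, with $A$ the
support of $\mu$. Since $1>1-2^{-B}$, some $e'$ in the support is related to
$[j+1,j+1]$. Apply it again with $A=\{e'\}$. Since $\mu(e')>2^{-B}$, the state
$e'$ is also related to $[j+1,j]$. For $i<j$, apply~\eqref{eq:sim} with
$A=\{e'\}$ to $\mu$ and the unique measure of $[j,i]$. This shows that $e'$ is
related to $[j+1,i]$. So $e'$ has the property for $j+1$.
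\hfill(End of proof of the claim.)

\medskip
Let $e$ be the state given by the claim for $j=m$. It has a path to a target,
and in both variants every target has a path, possibly empty, to a state
satisfying $\goal$. Lift the combined path to each $A_i$, starting from its
source $[m,i]$. Each lifted path ends at the sink, and all of them have the same
sequence of labels. Hence the automata spell a common word, and $G$ has a
$k$-clique.
\end{proof}

\subsection{Tight Bounds}

The bound in part~(2) of Lemma~\ref{lem:gap} does not depend on $B$. We may
therefore choose $B$ to suit the complexity assumption.

\begin{theorem}
\label{thm:hard}
Let $\mathcal{C}_1$ be the class of instances consisting of an acyclic MDP and
$\psi_1$. Let $\mathcal{C}_2$ be the class consisting of an acyclic DTMC over
four propositions and $\psi_2$. Let $f$ be a computable, nondecreasing,
unbounded function from positive integers to positive integers, and let
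$0<\epsilon<1$. No polynomial-time algorithm for the smallest counterexample has
\begin{enumerate}
\item ratio $N/f(N)$ on $\mathcal{C}_1$, or ratio $N/(f(N)\log N)$ on
  $\mathcal{C}_2$, unless $\FPT=\Wone$;
\item ratio $N/2^{\log^\epsilon N}$ on either class, unless $\NP\subseteq\QP$;
\item ratio $N^{1-\epsilon}$ on either class, unless $\mathsf{P}=\NP$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that an algorithm has ratio $N/\rho(N)$ on one of the classes, with
$\rho$ nondecreasing. Given $G$ and $k$, build the corresponding variant with a
$B\ge n^5$ that satisfies
\begin{equation}
\label{eq:B}
\rho(B)\ge c_0^2k^6\lambda .
\end{equation}
If $G$ has a $k$-clique, then by Lemma~\ref{lem:gap} the output has size at most
\[
c_0k^4\lambda\cdot\frac{c_0k^2B}{\rho(B)}\le B .
\]
Otherwise the output has size greater than $B$. Thus we decide \textsc{Clique}
in time polynomial in $B$. The inputs that the construction excludes are trivial
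to decide.

For~(1), compute the least $B_k$ with $f(B_k)\ge c_0^2k^6$, and take
$B=\max\{n^5,B_k\}$. Then~\eqref{eq:B} holds, because $\lambda=1$ in the MDP
variant and $\lambda\le\log B$ in the DTMC variant. The running time is
$F(k)\,n^{O(1)}$ for a computable $F$.

For~(2) and~(3) we may decrease $\epsilon$ to the reciprocal of an integer. We
may also assume $n\ge c_0^2$, so that $c_0^2k^6\lambda\le n^8$. For~(2) take
$B=2^{\lceil8\log n\rceil^{1/\epsilon}}$, and for~(3) take $B=n^{8/\epsilon}$.
In both cases $B\ge n^5$ and $\rho(B)\ge n^8$. The running times are
quasi-polynomial and polynomial, respectively.
\end{proof}

The requirement that $f$ be unbounded cannot be dropped.

\begin{proposition}
\label{prop:upper}
For every integer $c\ge1$ there is a polynomial-time algorithm with ratio
$\max\{1,N/c\}$ for all MDPs and all safety formulas.
\end{proposition}

\begin{proof}
In a smallest counterexample every state is reachable. By path lifting each
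state is related to a state of $\cM$, so $\cR$ determines the labels. Up to
renaming, there are therefore $O(|Q|^{2c})$ candidates of size at most $2c$,
where the constant depends on $c$. Each can be checked in polynomial time. If
some candidate is a counterexample, return the smallest such candidate.
Otherwise $\opt(\cM,\psi)>2c$, and the trivial counterexample has ratio at most
$N/c$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item The proof of Theorem~\ref{thm:hard} uses only the size of the output. The
  theorem therefore applies equally to estimating $\opt(\cM,\psi)$.
\item Some parameterized assumption is needed for the bound on $\mathcal{C}_1$ in
  part~(1). A candidate of size $\kappa\le 2N$ is described by $O(\kappa\log N)$
  bits and can be checked in time $2^{O(\kappa)}$ times a polynomial. So deciding
  whether a string extends to the description of a counterexample of size at most
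  $\kappa$ is in $\WP$~\cite{FG}. If $\FPT=\WP$, prefix search then finds a
  smallest counterexample in polynomial time whenever $\opt\le2f(N)$, for a
  sufficiently slowly growing computable $f$. As in
  Proposition~\ref{prop:upper}, this gives ratio $N/f(N)$.
\item As in~\cite{CV}, labels are not counted in the size. Our states carry at
  most one proposition each, so counting state--proposition pairs would change
  only $c_0$. The MDP variant uses $n+2$ propositions.
\end{enumerate}
\end{remark}

\section{Small Counterexamples for Markov Chains}
\label{sec:alg}

The instances above use either nondeterminism or nesting. We now remove both.
Let $\cM$ be a DTMC, possibly with cycles, and let
$\psi=\cP_{\triangleleft p}(\varphi_1\cU\varphi_2)$ be unnested. For
$S\subseteq Q$, let $\Pr(S)$ be the probability of $\varphi_1\cU\varphi_2$ in
$\cM|_S$, taken to be $0$ if $q_I\notin S$. We want a small set $T$ with
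$\Pr(T)\ge\Pr(S)$ for every set $S$ of at most $k$ states.

We proceed in three steps. The first solves the problem for walks of bounded
length and loses a factor $2$ in probability. The second removes the bound on
length and loses another factor $2$. The third recovers the loss.

\subsection{Walks of Bounded Length}

\begin{notation}
Let $W$ be a nonnegative rational matrix indexed by a finite set $V$. The
\emph{weight} of a walk $(x_0,\dots,x_\ell)$ is
$\prod_{i=1}^\ell W(x_{i-1},x_i)$, and the weight of a set of walks is the sum of
their weights. For $X\subseteq V$, let $w_X^\ell(u,x)$ be the weight of the
walks of length $\ell$ from $u$ to $x$ that lie in $X$, endpoints included.
\end{notation}

The algorithm is shown in Figure~\ref{fig:walks}. For each pair of endpoints it
extends walks by one step, keeps the $K$ best predecessors, and discards the
states that carry at most a $1/K$ fraction of the weight. This may discard a
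state that matters to the unknown set $S$. But that can happen only when the
algorithm has already found much more weight between these endpoints than $S$
provides. The surplus then pays for forcing all walks through the current
endpoint and starting afresh from there. The table $D$ chooses where to do so.

\begin{figure}[t]
\centering
\begin{tabular}{|l|}
\hline
\\[-1.5ex]
Let $K=4k^2L$, and let $T_0(u,x)=\{x\}$ for all $u,x\in V$\\
For $\ell=1,\dots,L$ and all $u,x\in V$\\
\quad $\score(y)=w^{\ell-1}_{T_{\ell-1}(u,y)}(u,y)\,W(y,x)$ for each $y\in V$\\
\quad $Y=$ the $K$ states of largest score (all of $V$ if $|V|\le K$)\\
\quad $U_\ell(u,x)=\{x\}\cup\bigcup_{y\in Y}T_{\ell-1}(u,y)$\\
\quad $b_\ell(u,x)=w^\ell_{U_\ell(u,x)}(u,x)$\\
\quad $T_\ell(u,x)=\{z\in U_\ell(u,x)\mid
   b_\ell(u,x)-w^\ell_{U_\ell(u,x)\setminus\{z\}}(u,x)>b_\ell(u,x)/K\}$\\
Let $D_0(v)=1$, and let $D_0(u)=0$ for $u\ne v$\\
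For $j=1,\dots,L$ and all $u\in V$\\
\quad $D_j(u)=\max\{b_\ell(u,x)\,D_{j-\ell}(x)\mid 1\le\ell\le j,\ x\in V\}$\\
Following the maximizers, write $D_L(u_0)$ as a product of factors
   $b_\ell(u,x)$\\
Return the union of the corresponding sets $U_\ell(u,x)$
   (or $\emptyset$ if $D_L(u_0)=0$)\\[1ex]
\hline
\end{tabular}
\caption{Algorithm for walks of length $L$ from $u_0$ to $v$}
\label{fig:walks}
\end{figure}

\begin{lemma}
\label{lem:walks}
Given $W$, states $u_0,v\in V$ and integers $k,L\ge1$, the algorithm in
Figure~\ref{fig:walks} runs in time polynomial in $k$, $L$ and the size of $W$.
It returns a set $X$ with $|X|=O(k^4L^3)$ such that
$w_X^L(u_0,v)\ge\frac12w_S^L(u_0,v)$ for every $S\subseteq V$ with $|S|\le k$.
\end{lemma}

\begin{proof}
All weights are obtained by multiplying at most $L$ submatrices of $W$, so the
running time is polynomial.

The difference in the definition of $T_\ell(u,x)$ is the weight of those walks
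counted by $b_\ell(u,x)$ that visit $z$. A walk visits at most $\ell+1$ states,
so $|T_\ell(u,x)|\le K(\ell+1)$, and hence $|U_\ell(u,x)|\le1+K^2\ell$. The
lengths of the factors of $D_L(u_0)$ add up to $L$. Therefore
$|X|\le(K^2+1)L=O(k^4L^3)$.

Concatenating the walks counted by these factors gives distinct walks in $X$, so
$w^L_X(u_0,v)\ge D_L(u_0)$. Grouping walks by their last but one state also gives
\begin{equation}
\label{eq:score}
b_\ell(u,x)\ge\sum_{y\in Y}\score(y).
\end{equation}
Fix $S$ with $|S|\le k$. It remains to prove the following.

\begin{claim}
$D_j(u)\ge\frac12w_S^j(u,v)$ for all $u\in V$ and $0\le j\le L$.
\end{claim}

\noindent{\bf Proof of the claim:}
We use induction on $j$. The case $j=0$ is immediate. Let $j\ge1$ and
$F=w_S^j(u,v)$, and suppose for a contradiction that $D_j(u)<F/2$. Write
$g_\ell(x)=w_S^{j-\ell}(x,v)$. For $1\le\ell\le j$ and all $x$, the induction
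hypothesis gives
\begin{equation}
\label{eq:nosurplus}
b_\ell(u,x)\,g_\ell(x)\le2\,b_\ell(u,x)\,D_{j-\ell}(x)\le2D_j(u)<F .
\end{equation}

Start with all walks $(x_0,\dots,x_j)$ of positive weight from $u$ to $v$ in
$S$. For $1\le\ell\le j$ and $z,x\in S$, consider the two conditions
\[
\mathrm{I}(\ell,z,x):\ x_{\ell-1}=z,\ x_\ell=x;
\qquad\quad
\mathrm{II}(\ell,z,x):\ z\in\{x_0,\dots,x_\ell\},\ x_\ell=x .
\]
There are at most $2k^2L=K/2$ conditions. Whenever the remaining walks that
satisfy some condition have positive weight less than $F/K$, delete those walks.
Each condition causes at most one deletion. So the final family $\cW$ has weight
greater than $F/2$. Moreover, if one walk of $\cW$ satisfies a condition, then the
walks of $\cW$ that satisfy it have weight at least $F/K$.

We show by induction on $\ell\le j$ that every walk of $\cW$ satisfies
\begin{equation}
\label{eq:contain}
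\{x_0,\dots,x_\ell\}\subseteq T_\ell(u,x_\ell).
\end{equation}
This holds for $\ell=0$. For $\ell\ge1$, take a walk of $\cW$, and let
$y=x_{\ell-1}$ and $x=x_\ell$. Note that $g_\ell(x)>0$. Every walk of $\cW$
that satisfies $\mathrm{I}(\ell,y,x)$ has its prefix of length $\ell-1$ in
$T_{\ell-1}(u,y)$. Hence, in the iteration for $(\ell,u,x)$,
\[
\score(y)\,g_\ell(x)\ge F/K .
\]
By~\eqref{eq:nosurplus}, $\score(y)>b_\ell(u,x)/K$. If $y$ were not in $Y$, then
$Y$ would contain $K$ states with at least this score,
contradicting~\eqref{eq:score}. So $y\in Y$. This shows that every walk of $\cW$
has its prefix of length $\ell$ in $U_\ell(u,x_\ell)$.

Now let $z$ be a state on such a prefix, and let $x=x_\ell$. The walks of $\cW$
that satisfy $\mathrm{II}(\ell,z,x)$ have weight at least $F/K$. Their distinct
prefixes of length $\ell$ therefore have weight at least $F/(Kg_\ell(x))$, which
exceeds $b_\ell(u,x)/K$ by~\eqref{eq:nosurplus}. These prefixes lie in
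$U_\ell(u,x)$ and visit $z$. Thus $z\in T_\ell(u,x)$, which
proves~\eqref{eq:contain}.

Taking $\ell=j$, we see that all of $\cW$ lies in $U_j(u,v)$. So
$D_j(u)\ge b_j(u,v)>F/2$, a contradiction. This proves the claim and the lemma.
\end{proof}

\subsection{Removing the Bound on Length}

In a chain with cycles, a typical run may spend exponential time inside $k$
states. We speed the chain up by letting it leave a small cluster of states in
one step. The clusters must work for all sets $S$ at once.

\begin{notation}
Let $P$ be a rational substochastic matrix on $V$. We write $h_X(u,v)$ for the
probability that the run from $u$ visits $v$ and stays in $X$ up to and including
its first visit. A run \emph{leaves $C$ at $z$} if its first state outside $C$
is $z$. We write $H_C(x,z)$ for the probability that the run from $x$ leaves $C$
at $z$. In particular, $H_C(x,x)=1$ for $x\notin C$. Both quantities are
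reachability probabilities and can be computed in polynomial time. From now on
$1\le k\le|V|$.
\end{notation}

\begin{lemma}
\label{lem:cluster}
Given $P$, $k$ and states $y\ne v$, one can compute in polynomial time a set
$C(y)$ with $y\in C(y)$, $v\notin C(y)$ and $|C(y)|\le2k$ that has the following
property. For every $S$ with $|S|\le k$, the probability that the run from $y$
leaves $C(y)$ at a state other than $v$, and stays in $S$ up to and including
that state, is at most $1/2$.
\end{lemma}

\begin{proof}
Write $\one_z$ and $\one_C$ for indicator row vectors. Start with
$C_0=\emptyset$ and $\nu_0=\one_y$. As long as there is a state $z_i\ne v$ with
$\nu_{i-1}(z_i)\ge1/(2k)$, put
\[
C_i=C_{i-1}\cup\{z_i\},\qquad
\nu_i=\Bigl(\nu_{i-1}-\tfrac1{2k}\one_{z_i}\Bigr)H_{C_i}.
\]
The vector $\nu_i$ is nonnegative, vanishes on $C_i$, and has total mass at most
$1-i/(2k)$. So the process ends after $r\le2k$ steps. Let $C(y)=C_r$, and note
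that $z_1=y$. Since $H_CH_{C'}=H_{C'}$ for $C\subseteq C'$, we have
$\nu_i=(\one_y-\frac1{2k}\one_{C_i})H_{C_i}$. All the numbers therefore have
polynomial size.

Now follow the run from $y$ through its successive exits from $C_0,C_1,\dots$.
If it leaves $C_{i-1}$ at $z_i$ and is still unmarked, mark it at stage $i$ with
probability $1/(2k\,\nu_{i-1}(z_i))$, using an independent coin. By induction and
the strong Markov property, $\nu_i(z)$ is the probability that the run is unmarked
after stage $i$ and leaves $C_i$ at $z$. It follows that the probability of being
marked at stage $i$ is exactly $1/(2k)$.

A run of the kind described in the statement is either marked at some $z_i\in S$,
or is unmarked and leaves $C_r$ at some $z\in S\setminus(C_r\cup\{v\})$. For such
$z$, the stopping rule gives $\nu_r(z)<1/(2k)$. Each state of $S$ thus accounts
for probability at most $1/(2k)$, and the total is at most $1/2$.
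\end{proof}

\begin{lemma}
\label{lem:quarter}
Given $P$, $k$ and states $u,v$, one can compute in polynomial time a set
$X(u,v)$ of size $O(k^8)$ such that $h_{X(u,v)}(u,v)\ge\frac14h_S(u,v)$ for
every $S$ with $|S|\le k$.
\end{lemma}

\begin{proof}
If $u=v$, take $\{u\}$. Otherwise, stop all runs when they reach $v$, and compute
$C(y)$ for every $y\ne v$. The first \emph{checkpoint} of a run is its first
state. After a checkpoint $y\ne v$, the next checkpoint is the state at which the
rest of the run leaves $C(y)$, if there is one. No cluster contains $v$, so a run
that reaches $v$ has $v$ as its last checkpoint.

Let $W(y,z)=H_{C(y)}(y,z)$ for $y\ne v$, and let row $v$ of $W$ be $\one_v$. Put
$L=4k$. Then $w_X^L(u,v)$ is the probability that the checkpoints of the run from
$u$ reach $v$ within $L$ steps and all lie in $X$. Apply Lemma~\ref{lem:walks} to
obtain a set $X'$ of size $O(k^7)$, and let
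\[
X(u,v)=\{v\}\cup\bigcup_{y\in X'\setminus\{v\}}C(y).
\]
This set has size $O(k^8)$. A run that reaches $v$ with all its checkpoints in
$X'$ stays in $X(u,v)$. Hence, for $|S|\le k$,
\[
h_{X(u,v)}(u,v)\ge w_{X'}^L(u,v)\ge\tfrac12w_S^L(u,v).
\]

It remains to show that $w_S^L(u,v)\ge\frac12h_S(u,v)$, and we may assume
$h_S(u,v)>0$. Call a run from $u$ \emph{successful} if it reaches $v$ within $S$.
For $y\in S\setminus\{v\}$, let $\alpha_y$ be the probability that the run from
$u$ arrives at $y$ as a checkpoint without having left $S$. Let $\rho_y$ be the
probability that the run from $y$ returns to $y$ as a later checkpoint without
having left $S$. Lemma~\ref{lem:cluster} gives $\rho_y\le1/2$.

The probability that a run is successful and has $y$ as a checkpoint at least $j$
times is $\alpha_y\rho_y^{j-1}h_S(y,v)$. For $j=1$ this is at most $h_S(u,v)$, so
in general it is at most $2^{1-j}h_S(u,v)$. Sum over $j$ and $y$. Conditioned on
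success, the expected number of checkpoints before $v$ is at most $2k$. By
Markov's inequality, that number is at most $4k=L$ with conditional probability at
least $1/2$, as required.
\end{proof}

\subsection{Recovering the Exact Probability}

A set that captures a quarter of the probability need not violate $\psi$. We
recover the loss by adding sets greedily. Each round either adds a state of $S$,
which can happen at most $k$ times, or adds new runs that $S$ does not contain.

\begin{theorem}
\label{thm:alg}
There is a deterministic polynomial-time algorithm that, given a DTMC, Boolean
combinations of propositions $\varphi_1$ and $\varphi_2$, and $1\le k\le|Q|$,
returns a set $T\ni q_I$ of $O(k^9)$ states such that $\Pr(T)\ge\Pr(S)$ for every
$S\subseteq Q$ with $|S|\le k$.
\end{theorem}

\begin{proof}
Add a terminal state $t$. Let every state that satisfies $\varphi_2$ move to $t$
with probability $1$, and make every state that satisfies neither $\varphi_1$ nor
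$\varphi_2$ terminal. Let $P$ be the resulting matrix on $V=Q\cup\{t\}$, and let
$s=q_I$. Then $\Pr(S)=h_{S\cup\{t\}}(s,t)$. After replacing $k$ by $k+1$, it
suffices to find $T\subseteq V$ of size $O(k^9)$ with $h_T(s,t)\ge h_S(s,t)$ for
all $S\subseteq V$ of size at most $k$. We then remove $t$ from $T$ and add $s$.

For each $x\in V$, use Lemma~\ref{lem:quarter} to compute
\[
Z(x)=\{x\}\cup X(s,x)\cup X(x,t),\qquad
a(x)=h_{Z(x)}(s,x)\,h_{Z(x)}(x,t).
\]
As $t$ is terminal, $a(x)$ is the probability of the runs from $s$ to $t$ that
stay in $Z(x)$ and visit $x$. Start with $T=\emptyset$, and repeat the following
$17k$ times, stopping early if $T=V$: choose $x\notin T$ with the largest $a(x)$,
and add $Z(x)$ to $T$. The final set has size $O(k^9)$.

Let $|S|\le k$. If $S\subseteq T$ there is nothing to prove. Otherwise all $17k$
rounds took place. Choose $y\in S\setminus T$ that maximizes
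$h_S(s,y)\,h_S(y,t)$, and call this maximum $\theta$. Every run from $s$ to $t$ in
$S$ either stays in $S\cap T$ or visits $S\setminus T$, so
\[
h_S(s,t)\le h_{S\cap T}(s,t)+k\theta .
\]
The state $y$ was available in every round. Hence each chosen state $x$ satisfies
$a(x)\ge a(y)\ge\theta/16$.

The chosen states are distinct, so at least $16k$ of them lie outside $S$. For
each such $x$, consider the runs counted by $a(x)$. They stay in $T$, and they do
not stay in $S$. These families of runs are pairwise disjoint: a later family
consists of runs through a state that was outside $T$ when it was chosen, whereas
all earlier families already lay inside $T$. Therefore
\[
h_T(s,t)\ge h_{S\cap T}(s,t)+16k\cdot\frac{\theta}{16}\ge h_S(s,t).\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:states}
Let an $n$-state DTMC violate an unnested until formula $\psi$, and let $k^*$ be
the least number of states in a subsystem that violates $\psi$. A violating
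subsystem with $O((k^*)^9)$ states can be found in polynomial time. In
particular, $k^*$ can be approximated within $O(n^{8/9})$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:alg} for $k=1,2,\dots$ until $\cM|_T$ violates $\psi$. This
happens at $k=k^*$ at the latest. The ratio is
$O(\min\{(k^*)^8,\,n/k^*\})=O(n^{8/9})$.
\end{proof}

\subsection{From Subsystems to Counterexamples}

We return to the size measure of Section~\ref{sec:prelim}. A smallest
counterexample need not be a subsystem, and its probabilities may be much shorter
than those of $\cM$. When the probability bound is non-strict, rounding takes care
of this.

\begin{theorem}
\label{thm:cex}
Let the DTMC $\cM$ violate an unnested formula
$\psi=\cP_{\triangleleft p}(\varphi_1\cU\varphi_2)$, and let
$\kappa=\opt(\cM,\psi)$.
\begin{enumerate}
\item If every edge probability of $\cM$ has size at most $\beta$, where
  $\beta\ge1$, then a counterexample of size $O(\kappa^{18}\beta)$ can be found in
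  polynomial time. This gives ratio $O(N^{17/18}\beta^{1/18})$.
\item If $\triangleleft$ is $\le$, then a counterexample of size
  $O(\kappa^{18}(\kappa+|p|))$ can be found in polynomial time, whatever the
  probabilities of $\cM$. For fixed $p$ this gives ratio $O(N^{18/19})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\cE,\cR)$ be a smallest counterexample, and let $S=\cR(Q_\cE)$. Then
$|S|\le\kappa$.

(1) Condition~\eqref{eq:sim} evaluates $\nu$ only on subsets of $S$, so $\cR$ is a
simulation of $\cE$ by $\cM|_S$. By Lemma~\ref{lem:reflect}, $\cM|_S$ violates
$\psi$. Corollary~\ref{cor:states} therefore finds a violating subsystem with
$O(\kappa^9)$ states and $O(\kappa^{18})$ edges. A copy of it, with each state
related to its original, is a counterexample of the stated size. Return this
counterexample or the trivial one, whichever is smaller. The ratio is
$O(\min\{\kappa^{17}\beta,N/\kappa\})=O(N^{17/18}\beta^{1/18})$.

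(2) Let $\cM_b$ be $\cM$ with all probabilities rounded down to multiples of
$2^{-b}$.

\begin{claim}
For $b=5\kappa+|p|$, the subsystem $\cM_b|_S$ violates $\psi$.
\end{claim}

\noindent{\bf Proof of the claim:}
Turn $\cE$ into a DTMC by fixing a deterministic memoryless scheduler under which
$\varphi_1\cU\varphi_2$ has probability $\pi>p$. Make terminal every state that
satisfies $\varphi_2$, and every state from which this probability is $0$. Call
the other states \emph{live}. The resulting chain $\cE'$ still has probability
$\pi$ and is still simulated through $\cR$.

The product of the denominators on all edges of $\cE'$ is at most $2^\kappa$. So
from each live state there is a simple path to a $\varphi_2$-state with at most
$\kappa$ edges and probability at least $2^{-\kappa}$. Thus the expected number of
steps taken from live states is at most $\kappa2^\kappa$. In particular, the
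transition matrix $J$ among the live states has spectral radius less than $1$, and
\[
0<\det(I-J)=\exp\Bigl(-\sum_{i\ge1}\operatorname{tr}(J^i)/i\Bigr)\le1 .
\]
The until probabilities of the live states solve a linear system with matrix
$I-J$. Multiply each equation by the product of the denominators on the edges
leaving its state. This gives an integer system whose determinant is positive and
at most $2^\kappa$. By Cramer's rule, $\pi$ has denominator at most $2^\kappa$.
The same is true if the initial state is not live, since then $\pi=1$. Hence
$\pi-p\ge2^{-\kappa-|p|}$.

Let $\gamma=\kappa2^{\kappa-b}$, and obtain $\cE''$ by multiplying all
probabilities of $\cE'$ by $1-\gamma$. If $\mu(A)>0$ for a measure $\mu$ of
$\cE'$, then $\mu(A)\ge2^{-\kappa}$. Rounding lowers $\nu(\cR(A))$ by at most
$\kappa2^{-b}\le\gamma\mu(A)$. So $\cR$ is a simulation of $\cE''$ by $\cM_b|_S$.

The chain $\cE''$ behaves like $\cE'$, except that it stops with probability
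$\gamma$ before each step. Its until probability is therefore at least
\[
\pi-\gamma\kappa2^\kappa=\pi-\kappa^22^{-3\kappa-|p|}>p .
\]
The claim now follows from Lemma~\ref{lem:reflect}.
\hfill(End of proof of the claim.)

\medskip
For $k=1,2,\dots$, apply Theorem~\ref{thm:alg} to $\cM_{5k+|p|}$ with parameter
$\min\{k,|Q|\}$, and stop when the resulting subsystem violates $\psi$. By the
claim, this happens for some $k\le\kappa\le2|\cM|$. Since probabilities were only
lowered, a copy of that subsystem is simulated by $\cM$. It yields a
counterexample of size $O(\kappa^{18}(\kappa+|p|))$. For fixed $p$, comparison
with the trivial counterexample gives ratio
$O(\min\{\kappa^{18},N/\kappa\})=O(N^{18/19})$.
\end{proof}

\section{Related Work}
\label{sec:related}

\noindent{\bf Counterexamples:}
Han and Katoen~\cite{HK} use sets of paths as counterexamples for Markov chains.
The notion studied here, its size measure, and the first hardness results for it
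are due to Chadha and Viswanathan~\cite{CV}. Their inapproximability bound comes
from the directed Steiner network problem~\cite{DK}, and it is the strongest
published bound that we know of. Their reductions give each state its own
proposition, so that a state of the counterexample is related to only one state of
the system. Ours exploits the opposite situation. They also compute, in polynomial
time, a counterexample from which no edge can be removed.
Theorem~\ref{thm:hard} applies to that procedure under every efficiently
computable ordering of the edges. Komuravelli, P\u{a}s\u{a}reanu and
Clarke~\cite{KPC} use tree-shaped counterexamples to simulation in compositional
verification.

\medskip\noindent{\bf Witnessing Subsystems:}
Wimmer et al.~\cite{Wimmer} compute minimal violating subsystems by mixed integer
programming. Funke, Jantsch and Baier~\cite{FJB} relate them to Farkas
certificates. They prove that the problem is $\NP$-complete for acyclic chains and
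polynomial for trees. It stays $\NP$-hard for chains of bounded tree
width~\cite{JPB}. Heuristics are implemented in COMICS~\cite{COMICS} and
SWITSS~\cite{SWITSS}. The last step of our algorithm resembles the incremental
search in COMICS, but it adds the sets of Lemma~\ref{lem:quarter} in place of
single paths. We know of no earlier polynomial-time algorithm with ratio
$n^{1-\Omega(1)}$ for general chains.

\medskip\noindent{\bf Techniques:}
The hardness of finding a word common to many automata goes back to
Kozen~\cite{Kozen}, and parameterized versions were studied by
Wareham~\cite{Wareham}. Our encoding of cliques is routine. The new part of the
reduction is the prefix, which makes a short counterexample follow all the
automata at once. Figure~\ref{fig:walks} is a form of beam search, and discarding
light states is familiar from the truncated walks of Spielman and Teng~\cite{ST}.
The process in Lemma~\ref{lem:cluster} is a variant of the divisible
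sandpile~\cite{LP} and of the push method for local graph
partitioning~\cite{ACL}. Bicriteria algorithms for small sets of low conductance in
undirected graphs~\cite{OT,KL} are similar in spirit to Theorem~\ref{thm:alg}.
They relax both the size and the quality of the set, whereas a counterexample must
meet its threshold exactly.

\section{Conclusions and future work}
\label{sec:concl}

Unless $\FPT=\Wone$, the best polynomial-time ratio for the smallest
counterexample of an MDP is linear in the size of the input, in the sense of
Theorem~\ref{thm:hard} and Proposition~\ref{prop:upper}. For Markov chains and
unnested until formulas, in contrast, one can efficiently find a violating
subsystem whose number of states is polynomial in the optimum.

Our results leave three questions open. For Markov chains with nested formulas, the
upper and lower bounds differ by a factor $\log N$. Theorem~\ref{thm:cex} gives no
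sublinear ratio when the bound is strict and the probabilities have nearly linear
length. Finally, we have not tried to optimize the exponent $9$ in
Theorem~\ref{thm:alg}, and it would have to be much smaller for the guarantee to
matter in practice.

\end{document}
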